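# A Symmetry Proof of Jaeger's Elimination Theorem for Relational Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Jaeger showed that, over a countably infinite domain, every admissible non-recursive relational Bayesian network is equivalent to one whose probability formulas are finite tables. When arithmetic, tests for zero and the combination functions can be evaluated exactly, the tables and the probabilities of ground queries are computable. We give a short, self-contained proof of this theorem. It rests on one lemma: a measurable quantity that is invariant under the permutations fixing a tuple is almost surely determined by the atomic facts about that tuple. The existence of the tables follows directly, and Jaeger's almost sure extension axioms follow by taking an expectation.

## 1 INTRODUCTION

A relational Bayesian network (Jaeger 1997) generates a random structure one relation at a time. The probability of each ground atom is given by a formula, which may inspect the earlier relations on the whole domain. A small example, patterned on one in (Jaeger 1998a), is

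$$
\begin{aligned}
F_{\textit{travels}}(v) &\equiv \tfrac13,\\
F_{\textit{meets}}(v,w) &\equiv \tfrac12\,\textit{travels}(v),\\
F_{\textit{sick}}(v) &\equiv \textit{n-o}\{\!|\tfrac1{10}\,\textit{meets}(v,w)\mid w;\ w\neq v|\!\}.
\end{aligned}\tag{1}
$$

The combination function *n-o* (noisy-or) lets each meeting act as an independent cause of sickness. On an infinite domain, the single atom $\textit{sick}(d)$ therefore depends on infinitely many others.

Jaeger (1998a, theorem 4.7) proved that such dependencies can be removed. Every non-recursive network that meets a measurability condition defines the same distribution as a network in which the probability of $r(\boldsymbol d)$ depends only on atoms about $\boldsymbol d$. His proof first establishes a system of extension axioms, by an induction over the network with a Borel–Cantelli argument at each node. A back-and-forth argument shows that formulas behave uniformly in models of these axioms. Two further lemmas extend the axioms to tuples and decide which of them hold. A nested induction then produces the new network.

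Here we obtain the theorem from symmetry. Fix the truth values of the atoms about $\boldsymbol d$, and generate the rest of the structure as usual. The remaining random choices are independent, and any finite set of them can be moved off itself by a permutation that fixes $\boldsymbol d$. This forces every quantity invariant under such permutations to be almost surely constant. The value of a formula at $\boldsymbol d$ is one such quantity, and this gives the new network. The number of extensions of $\boldsymbol d$ of a given kind is another. It therefore equals its expectation, and this tells us how to compute the network.

Sections 2 and 3 recall the definitions. Section 4 contains the proof.

## 2 THE BASIC FRAMEWORK

The domain is $\omega=\{1,2,\ldots\}$. We also write $\omega$ for an infinite count. The vocabulary $S=\{r_1,\ldots,r_k\}$ is relational, and $S_i:=\{r_1,\ldots,r_i\}$. A structure $M$ is identified with the set of ground atoms $r_i(\boldsymbol d)$ true in it.

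A *combination function* maps countable multisets over $[0,1]$ into $[0,1]$. Jaeger derives its values on infinite multisets from those on finite ones, but we will not need this connection. By $\{\!|q_1:\lambda_1,\ldots,q_m:\lambda_m|\!\}$ we mean the multiset to which the $j$th entry contributes $\lambda_j\le\omega$ copies of $q_j$.

**Definition 2.1** *Probability formulas* $G(\boldsymbol v)$, and their values $G(\boldsymbol d)[M]$, are generated by four rules.

(i) A rational constant $q\in[0,1]$ has the value $q$.

(ii) An atom $r(\boldsymbol u)$, with variables from $\boldsymbol v$, has its truth value, 0 or 1.

(iii) $G_1G_2+(1-G_1)G_3$ is evaluated arithmetically.

(iv) Let $c(\boldsymbol v,\boldsymbol w)$ be a boolean combination of equalities. The value of $\textit{comb}\{\!|G_1,\ldots,G_m\mid\boldsymbol w;c|\!\}$ is *comb* applied to the multiset with one entry $G_j(\boldsymbol d,\boldsymbol e)[M]$ for each pair $(j,\boldsymbol e)$ such that $c(\boldsymbol d,\boldsymbol e)$ holds.

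In (iv), the bound variables $\boldsymbol w$ are taken to be distinct from $\boldsymbol v$, and each $G_j$ is read as a formula in $(\boldsymbol v,\boldsymbol w)$.

**Definition 2.2** A (non-recursive) *relational Bayesian network* $N$ is a directed acyclic graph on $S$ in which each $r_i$ carries a probability formula $F_i$, of the same arity, over its parents $\textit{Pa}(r_i)$. We number the symbols so that $\textit{Pa}(r_i)\subseteq S_{i-1}$, and write $N_i$ for the subnetwork on $S_i$.

Statements about computability need a convention on numbers. Jaeger's algorithm performs arithmetic, tests numbers for zero, and evaluates combination functions on multisets $\{\!|q_1:\lambda_1,\ldots,q_m:\lambda_m|\!\}$. We use the same operations, and "computable" always presupposes that they are effective. For noisy-or and maximum this is automatic, since all numbers remain rational.

## 3 INFINITE DOMAINS: SEMANTICS

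The space of structures carries the $\sigma$-algebra generated by the ground atoms. We call $N$ *admissible* if $M\mapsto G(\boldsymbol d)[M]$ is measurable for every subformula $G$ of a label and every $\boldsymbol d$. Jaeger's condition of the same name is imposed on combination functions in order to guarantee this, so all networks admissible in his sense are covered.

Let $U=(U_a)$ be a family of independent random variables, uniform on $[0,1)$, with one member for each ground atom $a$. The random structure $\mathscr M$ generated by an admissible $N$ is defined by

$$
r_i(\boldsymbol d)\in\mathscr M\iff U_{r_i(\boldsymbol d)}<F_i(\boldsymbol d)[\mathscr M]\qquad\text{for all }i,\boldsymbol d.\tag{2}
$$

The right side refers only to $r_1,\ldots,r_{i-1}$. Hence (2) has exactly one solution, which is a measurable function of $U$. Given the earlier relations, the atoms $r_i(\boldsymbol d)$ are independent and have probabilities $F_i(\boldsymbol d)[\mathscr M]$. These conditional distributions are the kernels by which Jaeger (1998a, equations (12) and (13)) defines the measure $P^N_\omega$. So $\mathscr M$ has distribution $P^N_\omega$. Its $S_i$-reduct is the structure generated by $N_i$.

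By a *permutation* we mean a permutation of $\omega$ that moves only finitely many elements. A permutation $\pi$ acts on tuples, atoms and structures by renaming. It acts on $U$ by $(\pi U)_{\pi a}:=U_a$, which preserves the distribution of $U$. Each rule of definition 2.1 respects renaming, so

$$
G(\pi\boldsymbol d)[\pi M]=G(\boldsymbol d)[M].\tag{3}
$$

Thus, if $\mathscr M$ solves (2) for $U$, then $\pi\mathscr M$ solves it for $\pi U$. In particular, $P^N_\omega$ is invariant under permutations.

## 4 INFINITE DOMAINS: INFERENCE

The network (1) illustrates the argument. Let $X$ count the elements $e\ne d$ with $\textit{meets}(d,e)$. Renaming the elements other than $d$ does not change $X$. By lemma 4.2 below, $X$ is therefore almost surely constant once the atoms about $d$ are given. The constant must be the conditional expectation of $X$, which is $\frac12+\frac12+\cdots=\omega$ if $d$ travels, and 0 otherwise. The noisy-or is 1 in the first case and 0 in the second, so $\textit{sick}(d)$ has probability $\frac13$.

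### 4.1 ALMOST SURE VALUES

Fix an admissible network $N$.

**Definition 4.1** An *$S$-type* $\tau(\boldsymbol v)$ is a satisfiable conjunction that contains, for each atomic formula over $S$ in the variables $\boldsymbol v$ (equalities included), either that formula or its negation. We write $\tau(\boldsymbol v)\subseteq\sigma(\boldsymbol v,\boldsymbol w)$ if all conjuncts of $\tau$ occur in $\sigma$. A tuple $\boldsymbol d$ *fits* $\tau$ if it satisfies the equalities and inequalities of $\tau$. For such a tuple we put
$$p(\tau):=P(\mathscr M\models\tau(\boldsymbol d)),$$
and we call $\tau$ *possible* if $p(\tau)>0$.

Any two tuples that fit $\tau$ differ by a permutation, so $p(\tau)$ is well defined. The following lemma is the key step.

**Lemma 4.2** Let $\boldsymbol d$ fit the type $\tau$. Let $X$ be a measurable function from structures to $[0,\infty]$ such that $X(\pi M)=X(M)$ for every permutation $\pi$ with $\pi\boldsymbol d=\boldsymbol d$. Then $X(\mathscr M)$ is almost surely constant on the event $\mathscr M\models\tau(\boldsymbol d)$.

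**Proof:** Call a ground atom *inner* if all its arguments occur in $\boldsymbol d$, and *outer* otherwise. Define $\mathscr M^\tau$ by giving the inner atoms the truth values stated in $\tau(\boldsymbol d)$, and using (2) for the outer atoms. This system again has a unique solution. If $\mathscr M\models\tau(\boldsymbol d)$, then $\mathscr M$ solves it, and so $\mathscr M=\mathscr M^\tau$. It therefore suffices to show that $Y:=X(\mathscr M^\tau)$ is almost surely constant.

The variable $Y$ is a measurable function of the outer coordinates of $U$. A permutation $\pi$ that fixes $\boldsymbol d$ fixes every inner atom and permutes the outer ones. By (3), replacing $U$ with $\pi U$ replaces $\mathscr M^\tau$ with $\pi\mathscr M^\tau$, and so leaves $Y$ unchanged.

Let $A$ be the event $Y\le t$, for a real number $t$, and let $\varepsilon>0$. As for any event in a product space, there is an event $B$, depending on finitely many of the outer coordinates, with $P(A\triangle B)<\varepsilon$. Let $E$ be the set of elements outside $\boldsymbol d$ that occur in the corresponding atoms. Let $\pi$ fix $\boldsymbol d$ and exchange $E$ with a set disjoint from $E$. Each of these atoms has an argument in $E$, and none of their images does. Hence $B$ and $\pi B$ are independent, and $P(B\cap\pi B)=P(B)^2$.

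Since $\pi A=A$, we also have $P(A\triangle\pi B)<\varepsilon$. Therefore
$$
|P(A)-P(A)^2|\le|P(A)-P(B\cap\pi B)|+|P(B)^2-P(A)^2|<4\varepsilon .
$$
So $P(Y\le t)\in\{0,1\}$ for every $t$, which means that $Y$ is almost surely constant. □

We first apply the lemma to count extensions. For types $\tau(\boldsymbol v)\subseteq\sigma(\boldsymbol v,\boldsymbol w)$ put

$$
n(\tau,\sigma):=\begin{cases}
1&\text{if $\sigma$ equates each variable of $\boldsymbol w$ with one of $\boldsymbol v$,}\\
\omega&\text{otherwise, if $p(\sigma)>0$,}\\
0&\text{otherwise.}
\end{cases}\tag{4}
$$

**Theorem 4.3** Let $N$ be admissible. Almost surely, every tuple in $\mathscr M$ has a possible type, and for all types $\tau\subseteq\sigma$ and all $\boldsymbol d$ of type $\tau$, exactly $n(\tau,\sigma)$ tuples $\boldsymbol e$ satisfy $\sigma(\boldsymbol d,\boldsymbol e)$.

**Proof:** There are only countably many types and tuples. This gives the first claim, and for the second it allows us to fix a possible $\tau$, a type $\sigma\supseteq\tau$, and a tuple $\boldsymbol d$ that fits $\tau$. Lemma 4.2 applies to the number $X$ of tuples $\boldsymbol e$ with $\sigma(\boldsymbol d,\boldsymbol e)$. On the event $\tau(\boldsymbol d)$, this number is thus almost surely equal to
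$$
\mathbb E[X\mid\tau(\boldsymbol d)]=\sum_{\boldsymbol e:\ (\boldsymbol d,\boldsymbol e)\text{ fits }\sigma}\frac{p(\sigma)}{p(\tau)} .
$$
In the first case of (4) the sum has one term. That term is 1, because $\sigma(\boldsymbol d,\boldsymbol e)$ then says the same as $\tau(\boldsymbol d)$. In the other cases the sum has infinitely many equal terms, which are positive exactly when $p(\sigma)>0$. □

Theorem 4.3 contains Jaeger's theorem 4.5 on extension axioms. Indeed, if $\sigma(\boldsymbol v,w)\supseteq\tau(\boldsymbol v)$ declares all its variables distinct, then $n(\tau,\sigma)$ is 0 or $\omega$. Select accordingly the axiom
$$
\forall\boldsymbol v\,(\tau\to\neg\exists w\,\sigma)\qquad\text{or}\qquad\forall\boldsymbol v\,(\tau\to\exists^{\omega}w\,\sigma),
$$
where $\exists^\omega$ means "there are infinitely many". The selected axioms hold together with probability 1, so they are consistent, and they form an *extension theory* in his sense. Applying this to $N_i$ gives such a theory for each $S_i$.

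### 4.2 COMPUTING THE TABLES

A *table* over a vocabulary assigns a number in $[0,1]$ to each of the finitely many types $\tau(\boldsymbol v)$ over that vocabulary. Its value at $\boldsymbol d$ in $M$ is the entry for the type of $\boldsymbol d$. A table can be written as a probability formula with its entries as constants: rule (iii) expresses a case distinction, and $\max\{\!|1\mid w;\,w=v\wedge w=v'|\!\}$ tests whether $v=v'$.

We can now state the main theorem and its corollary (Jaeger 1998a, theorem 4.7 and corollary 4.8).

**Theorem 4.4** Let $N$ be an admissible relational Bayesian network over $S$ with $\textit{Pa}(r_i)\subseteq S_{i-1}$ for all $i$. Then there is a network $N^*$ over $S$ such that

(i) $\textit{Pa}(r_i)\subseteq S_{i-1}$ also holds in $N^*$;

(ii) each label $F_i^*$ is a table over the parents of $r_i$ in $N^*$;

(iii) $P_\omega^{N^*}=P_\omega^N$.

With the operations of section 2, $N^*$ is computable from $N$.

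**Corollary 4.5** With the same operations, $P^N_\omega(\phi)$ is computable for every admissible $N$ and every boolean combination $\phi$ of ground atoms.

**Proof:** Let $\boldsymbol d$ fit an $S_i$-type $\tau$, and consider the ground $S_i$-atoms whose arguments all occur in $\boldsymbol d$. For such an atom $a=r_j(\boldsymbol f)$, let $t_a$ be the entry of $F_j^*$ for the type that $\tau(\boldsymbol d)$ gives to $\boldsymbol f$. In $N^*$, the conditions (2) for these atoms mention no other atoms. Their unique solution is the one stated by $\tau(\boldsymbol d)$ exactly when $U_a<t_a$ for the atoms it asserts, and $U_a\ge t_a$ for those it denies. Hence

$$
p(\tau)=\prod_{a:\ \tau(\boldsymbol d)\models a}t_a\prod_{a:\ \tau(\boldsymbol d)\models\neg a}(1-t_a).\tag{5}
$$

Now let $\boldsymbol d$ list the elements named in $\phi$, and add up $p(\tau)$ over the $S$-types $\tau$ such that $\boldsymbol d$ fits $\tau$ and $\tau(\boldsymbol d)\models\phi$. □

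Identity (5) was derived from (i)–(iii) alone, so we may use it as soon as these are proved. For an $S_i$-type it involves only the tables $F_1^*,\ldots,F_i^*$.

**Proof of theorem 4.4:** *Existence.* Let $G(\boldsymbol v)$ be $F_i$ or one of its subformulas, and let $\boldsymbol d$ fit a possible $S_{i-1}$-type $\tau(\boldsymbol v)$. By (3) and lemma 4.2, applied to $N_{i-1}$, the value $G(\boldsymbol d)[\mathscr M]$ almost surely equals a constant $G^*(\tau)$ on the event $\tau(\boldsymbol d)$. By permutation invariance, this constant does not depend on $\boldsymbol d$. For impossible $\tau$ put $G^*(\tau):=0$. This defines a table $G^*$. As there are only countably many tuples, almost surely

$$
G(\boldsymbol d)[\mathscr M]=G^*(\boldsymbol d)[\mathscr M]\qquad\text{for all such $G$ and all $\boldsymbol d$.}\tag{6}
$$

In $N^*$, give $r_i$ the parents $S_{i-1}$ and the label $F_i^*$. Then (i) and (ii) hold. By (6), $\mathscr M$ almost surely solves the system (2) for $N^*$. That system has only one solution, so (iii) follows.

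*Computation.* Let $G$ and the possible type $\tau$ be as above. Since $p(\tau)>0$, we can pick one structure that contains a tuple $\boldsymbol d$ of type $\tau$, satisfies (6), and satisfies the conclusion of theorem 4.3 for $N_{i-1}$. We find $G^*(\tau)$ by evaluating $G(\boldsymbol d)$ in this structure.

A constant yields itself, an atom yields its truth value in $\tau$, and rule (iii) of definition 2.1 yields $G_1^*(\tau)G_2^*(\tau)+(1-G_1^*(\tau))G_3^*(\tau)$. For rule (iv), grouping the tuples $\boldsymbol e$ by the $S_{i-1}$-type $\sigma$ of $(\boldsymbol d,\boldsymbol e)$ yields

$$
G^*(\tau)=\textit{comb}\,\{\!|\,G_j^*(\sigma):n(\tau,\sigma)\ \mid\ 1\le j\le m,\ \sigma\supseteq\tau,\ \sigma\models c\,|\!\}.\tag{7}
$$

By (5) and (4), the tables $F_1^*,\ldots,F_{i-1}^*$ tell us which $S_{i-1}$-types are possible and what the numbers $n(\tau,\sigma)$ are. The identities just obtained therefore compute $F_i^*$ by recursion on its subformulas. We carry this out for $i=1,\ldots,k$ in turn. □

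In the network (1), consider a possible type $\tau(v)$ over $\{\textit{travels},\textit{meets}\}$. If it contains $\textit{travels}(v)$, then (7) gives $F^*_{\textit{sick}}(\tau)=\textit{n-o}\{\!|\frac1{10}:\omega,\ 0:\omega|\!\}=1$. Otherwise it gives $\textit{n-o}\{\!|0:\omega|\!\}=0$. So the last formula of (1) can be replaced by $\textit{travels}(v)$.

## 5 RELATED WORK AND CONCLUSION

The closest work is (Jaeger 1998a). Theorem 4.4 and corollary 4.5 are his results, and theorem 4.3 combines his theorem 4.5 with his lemmas 4.4 and 4.6. The algorithm expressed by (5) and (7) is also essentially his. Our contribution is the proof. The inductive construction of the extension theory and the two lemmas that accompany it are replaced by one expectation. The back-and-forth argument of his lemma 4.2 is not needed. The existence of $N^*$ follows from our lemma 4.2 for all nodes at once, and a recursion is used only to compute the entries.

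We know of no other proof of the theorem for infinite domains. The use of extension axioms for random countable structures goes back to Gaifman (1964). Convergence laws and elimination theorems for networks over growing finite domains are given by Jaeger (1998b), Cozman and Mauá (2019), Koponen (2020), and Koponen and Weitkämper (2023). Koponen and Weitkämper (2024) isolate the strategy common to several of these proofs: first estimate the proportion of extensions of each kind, then use the estimates to eliminate aggregation functions that are suitably continuous. Those results concern limits, about which our argument says nothing.

The tools we have combined are well known. Writing a network as equations driven by independent noise, as in (2), is standard in causal modeling. There $\mathscr M^\tau$ would be called the result of an intervention, and the identity $\mathscr M=\mathscr M^\tau$ on the event $\tau(\boldsymbol d)$ is the consistency rule (Pearl 2009). The approximation argument in lemma 4.2 is the usual proof of the zero–one law of Hewitt and Savage (1955); see Ayach et al. (2024) for general forms of that law. The corresponding fact for exchangeable structures is that independence on disjoint sets implies ergodicity (Kallenberg 2005, chapter 7; Ackerman, Freer, Kruckman & Patel 2017, remark 2.7). A sum of infinitely many equal probabilities, similar to the one in theorem 4.3, is used by Ackerman, Freer and Patel (2016, theorem 4.1) to show that structures admitting an invariant measure have trivial definable closure.

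Finally, the proof shows what the existence of $N^*$ depends on. Apart from acyclicity, it uses only that the labels are measurable and satisfy (3). Parts (i)–(iii) of theorem 4.4 therefore hold for any labels with these two properties. An example outside the original language is the limiting mean $\limsup_n\frac1n\sum_{e\le n}G(\boldsymbol d,e)$, which is unaffected by moving finitely many elements. A built-in successor function, on the other hand, destroys (3). For recursive networks that use one, Jaeger (1998a, theorem 5.1) showed that the probabilities are in general not computable.
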